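# The Price of Discrete-Smoothness: Merging Arbitrary Online Covering Algorithms

Claude

*Autonomous unpublished manuscript*

## Abstract

Discrete-smoothness, introduced by Azar, Panigrahi, and Touitou (2023), asks an online algorithm to pay one competitive ratio on the predicted part of a solution and another on the rest. Their framework achieves it by merging two algorithms that have a special property, Lagrangian subset-competitiveness. We determine what merging costs for online set cover when the algorithms are only known to be competitive.

We show that any $k$ deterministic $\beta$-competitive algorithms can be merged into one that is $k^{O(\beta\log\beta)}$-competitive against the best partition of the requests, whatever the size of the instance. The exponential loss is unavoidable. For two fractional instances of ratio $\beta$, the worst-case ratio of their union is $\beta^{\Theta(\beta)}$, and for two integral instances it is $2^{\tilde\Theta(\beta)}$. We also find the optimal tradeoff between the predicted and unpredicted parts, up to a constant in the exponent. It follows that some covering problems have no discrete-smooth algorithm. Finally, we show that subset-competitiveness, and with it the standard online primal-dual analysis, can lose a doubly exponential factor on a given instance.

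## 1 Introduction

A learning-augmented online algorithm is often assembled from two simpler ones, of which one trusts the prediction and the other ignores it. Switching between them matches the better of the two, which gives consistency and robustness. However, switching wastes a prediction that is right about one part of the input and wrong about another.

Azar, Panigrahi, and Touitou [4] proposed a problem-independent standard for using such predictions. Let $S$ be a predicted solution. For a solution OPT, let $\mathrm{OPT}|_S$ and $\mathrm{OPT}|_{\overline S}$ be the costs of its predicted and unpredicted items, and let $s_\Delta=|S\setminus \mathrm{OPT}|$. An algorithm is *discrete-smooth* if, for every solution OPT of an instance of size $n$,

$$\mathrm{ALG}\le O(f(s_\Delta))\cdot \mathrm{OPT}|_S+O(f(n))\cdot \mathrm{OPT}|_{\overline S},\tag{1}$$

where $f(\cdot)$ is the competitive ratio without predictions.

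The main tool of [4] merges two algorithms so as to compete with the best *partition* of the requests between them. It requires prize-collecting algorithms that are competitive on every subset of their input. These are designed and analyzed separately for each problem. Yet Equation (1) mentions only competitive ratios, so one may hope that competitiveness alone is enough. This raises a basic question that does not involve predictions:

> *If two covering problems are easy online, how hard is the problem in which each request may be served in either one?*

The obstacle is that the right partition is known only in hindsight. Each algorithm will receive some requests that belong to the other, and its guarantee then refers to an optimum inflated by those requests. To our knowledge, it was not known whether two constant-competitive set cover instances have a constant-competitive union. Nor was it known whether the union can be harder than its parts by more than a constant factor. We show that the ratio of the union is bounded in terms of the ratios of the parts, and that the correct bound is exponential.

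### 1.1 Our Results

An *instance* of online set cover is a finite universe and a finite family of sets with positive costs, all known in advance. An *input* $Q$ is a sequence of distinct coverable elements, called requests. Each must be covered on arrival, and purchases are irrevocable. We consider both the integral and the fractional model, and $\mathrm{OPT}(Q)$ denotes the optimum in the model at hand.

A *$\beta$-competitive algorithm* is a deterministic algorithm with $\mathrm{ALG}(Q)\le\beta\cdot\mathrm{OPT}(Q)$ for all $Q$. The *union* of instances $P_1,\dots,P_k$ on a common universe offers the sets of all of them. We write $\mathrm{OPT}_i$ for the optimum in $P_i$, which is infinite if $P_i$ cannot cover the requests.

**Merging Arbitrary Algorithms.** Our first result assumes only competitiveness. It has no dependence on the number of sets or requests.

**Theorem 1.1.** *In either model, suppose that $P_i$ has a $\beta_i$-competitive algorithm for $i=1,\dots,k$. Let $\theta_1,\dots,\theta_k>0$ sum to at most 1. Then the union has a deterministic online algorithm such that, for every input $Q$ and every partition $Q_1,\dots,Q_k$ of it,*

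$$\mathrm{ALG}(Q)\le\sum_{i=1}^k\beta_i\,(4\beta_i)^{2\lceil4\beta_i\ln(1/\theta_i)\rceil}\cdot\mathrm{OPT}_i(Q_i).$$

An optimal solution of the union induces a partition with $\sum_i\mathrm{OPT}_i(Q_i)\le k\cdot\mathrm{OPT}(Q)$: assign each request to an instance that covers it to extent at least $1/k$. So for $k,\beta\ge2$, a union of $k$ instances of ratio $\beta$ has ratio $k^{O(\beta\log\beta)}$.

For predictions, suppose an instance has ratio $\beta$ and its restriction to $S$ has ratio $\beta_S$. With $g(\beta)=(4\beta)^{9\beta}$, Theorem 1.1 gives

$$\mathrm{ALG}\le g(\beta_S)\cdot\mathrm{OPT}|_S+g(\beta)\cdot\mathrm{OPT}|_{\overline S}$$

for every integral solution OPT.

**Tightness.** Our main technical result is that the exponential loss is necessary.

**Theorem 1.2.** *For every sufficiently large $\beta$:*

*(a) For every $2\le k\le 2^{2^{\beta^{1/8}}}$, there are $k$ instances, each with a $\beta$-competitive fractional algorithm, whose union has competitive ratio $k^{\Omega(\beta\log\beta)}$.*

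*(b) There are two instances, each with a $\beta$-competitive integral algorithm, whose union has competitive ratio $2^{\Omega(\beta/\log^3\beta)}$.*

*Both lower bounds hold for randomized fractional algorithms compared with the integral optimum.*

These bounds apply to every algorithm for the union, whether or not it is built from the given algorithms.

**The Price of Discrete-Smoothness.** Suppose the prediction consists of pairwise disjoint sets, so that $\beta_S=1$. Penalties are a special case, since a penalty can be viewed as a singleton set. The next theorem gives the price of a factor $\lambda$ on the predicted part.

**Theorem 1.3.** *Consider fractional algorithms, an instance with a $\beta$-competitive algorithm, and a prediction $S$ of pairwise disjoint sets. For $2\le\lambda\le\beta$, some algorithm satisfies*

$$\mathrm{ALG}\le\lambda\cdot\mathrm{OPT}|_S+\beta^{O(\beta/\lambda)}\cdot\mathrm{OPT}|_{\overline S}$$

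*for every integral solution OPT. Conversely, suppose $\lambda\ge1$ and $\beta/\lambda$ exceeds an absolute constant. Then there are such an instance and prediction for which every guarantee with first coefficient $\lambda$ has second coefficient $\beta^{\Omega(\beta/\lambda)}$.*

In particular, Equation (1) is not attainable for every covering problem (Corollary 4.2).

**The Price of Subset-Competitiveness.** Following [3, 4], call an algorithm *$\beta'$-subset-competitive* if it assigns each request a nonnegative charge on arrival so that two conditions hold. The charges pay for its cost, and the expected charge of every $Q'\subseteq Q$ is at most $\beta'\cdot\mathrm{OPT}(Q')$.

By weak duality, this includes every primal-dual analysis that fixes each request's dual variable on arrival and ends with an approximately feasible dual.

**Theorem 1.4.** *For every sufficiently large $\beta$, some instance has a $\beta$-competitive fractional algorithm, while every $\beta'$-subset-competitive algorithm for it has $\beta'\ge2^{2^{\Omega(\beta^{1/8})}}$.*

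All these results are information-theoretic. The merging algorithm solves a finite zero-sum game and is not efficient. The hard instances are necessarily very large, since $m$ sets always admit an $O(\log m)$-competitive fractional algorithm [1, 6].

### 1.2 Our Techniques: Tolerating Misrouted Requests

A $\beta$-competitive algorithm, run lazily, tolerates inputs in which each request is misrouted with probability about $1/\beta$. We need to tolerate probability $1/2$.

By the minimax theorem, we may assume a known distribution over inputs and partitions. The posterior probability that a request belongs to $Q_i$ is then a martingale. We compare the requests whose posterior ever reaches a threshold with those whose posterior reaches a threshold higher by a factor of about $1+1/\beta$. The first set is the second plus a tolerable amount of noise, so its optimum is larger by a factor of only $O(\beta)$. Iterating $O(\beta)$ times gives a randomized router. A second use of the same inequality removes the randomness.

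**Algorithm 1: The merging algorithm**

1. Fix the randomized router of Lemma 2.4.
2. Upon request $q$, compute the probability $\pi_i(q)$ that the router sends $q$ to $P_i$ on the input so far.
3. Choose $i$ with $\pi_i(q)\ge\theta_i$. Pass $q$ to the given algorithm for $P_i$, and buy what it buys.

For the lower bound, the input follows a random path in a tree. Each request carries a random walk whose steps depend on parts of the path further and further in the future. The request is cheap in the first instance if its walk ends up high, and cheap in the second if it ends up low. On arrival it reveals nothing about the future, so the union is hard.

Most of the work goes into showing that each instance is easy by itself. If a cheap solution covers nearly all the requests, then their steps must be *biased* along the part of the tree that this solution uses. Only a few parts of the tree can show such a bias. An algorithm can therefore keep a short list of them and run multiplicative updates on that list.

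**Related Work.** The closest work is [4], whose merging theorem loses only a constant factor under its stronger hypothesis. Subset-competitiveness was used earlier for predictions of the *requests* [3]. Jabal Ameli, Sanità, and Venzin [12] showed that ordinary competitiveness suffices there when the error is the number of mispredicted requests. Theorem 1.3 shows that predictions of the solution behave differently.

Classical combination theorems [5, 9] compete with the best single algorithm. Cygan et al. [8] studied unions of covering problems offline. Hathcock et al. [11] combine online rounding schemes across a union of ranges, given a fractional solution. Kesselheim et al. [13] prove composition theorems for norm objectives, with losses polylogarithmic in the instance size. In online learning, the Littlestone dimension grows only near-linearly under Boolean combinations [2, 10], in contrast with Theorem 1.2.

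The route from minimax to maximal inequalities for posterior martingales is that of Kesselheim, Molinaro, Patton, and Singla [14]. They prove such inequalities for particular classes of norms. We derive one from the existence of a competitive algorithm. Our lower bound uses multiplicative updates and potential-based rounding in the style of [1, 6], and a counting argument in the style of Chang's lemma [7].

## 2 The Framework

This section applies to both models. For numbers $y_q$, write $y(A)=\sum_{q\in A}y_q$.

**Lazy charging.** We first make the given algorithm tolerant to a little noise.

**Lemma 2.1.** *Suppose an instance has a $\beta$-competitive algorithm. Then it has a deterministic online algorithm that assigns each request a charge $y_q\ge0$ on arrival such that, for every input $Q$ and every set $R$ of coverable elements,*

$$y(Q)\le \mathrm{cost}(Q)\le2\beta\big(\mathrm{OPT}(R)+y(Q\setminus R)\big).$$

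*Proof.* Let $x$ be the current solution of the given algorithm. If $x$ covers $q$ to extent at least $1/2$, set $y_q=0$ and do not forward $q$. Otherwise forward $q$, and let $y_q$ be the cost of the cheapest set containing it. Output $x$ in the integral model and $2x$ in the fractional model.

The output is feasible, and forwarding $q$ raises its cost by at least $y_q$. The forwarded requests can be covered at cost $\mathrm{OPT}(R)+y(Q\setminus R)$, which gives the upper bound. □

**A maximal inequality.** We next amplify this tolerance.

**Definition 2.2.** An instance is *$(\theta,G)$-bounded* if the following holds for every random set $R$ of coverable elements and every filtration $(\mathcal F_t)$ on a finite probability space. With $p_t(q)=\Pr[q\in R\mid\mathcal F_t]$,

$$\mathbb E\big[\mathrm{OPT}(\{q:\max_tp_t(q)\ge\theta\})\big]\le G\cdot\mathbb E[\mathrm{OPT}(R)].$$

**Theorem 2.3.** *An instance with a $\beta$-competitive algorithm is $\big(\theta,(4\beta)^{\lceil4\beta\ln(1/\theta)\rceil}\big)$-bounded for every $\theta\in(0,1]$.*

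*Proof.* Adding times to the filtration only enlarges the set on the left. So we may assume that the filtration starts trivial, ends by revealing $R$, and reveals a single yes/no event at each step.

We now make the martingales continuous. Suppose the next event has conditional probability $\pi$. Replace that step by a Brownian motion started at $\pi$ and run until it hits 0 or 1, and let the endpoint decide the event. This preserves the law of the original process. During the step, each $p_t(q)$ is an affine function of the Brownian position. Thus $p_t(q)$ becomes a continuous bounded martingale that passes through its original values and ends at $\mathbf 1[q\in R]$.

Let $\vartheta_j=(1-\frac1{4\beta})^j$ and $A_j=\{q:\max_tp_t(q)\ge\vartheta_j\}$. Then $A_0=R$ almost surely. It suffices to prove, for $j\ge1$, that

$$\mathbb E[\mathrm{OPT}(A_j)]\le4\beta\cdot\mathbb E[\mathrm{OPT}(A_{j-1})].\tag{2}$$

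Let $\tau_q$ be the first time at which $p_t(q)\ge\vartheta_j$. Run the algorithm of Lemma 2.1 on $A_j$ in order of $\tau_q$, breaking ties by a fixed order. On the event $q\in A_j$, the charge $y_q$ is determined at time $\tau_q$.

If $p_{\tau_q}(q)\ge\vartheta_{j-1}$, then $q\in A_{j-1}$. Otherwise the martingale either goes on to hit $\vartheta_{j-1}$ exactly, or ends at 0 without doing so. By optional stopping, in both cases,

$$\Pr[q\in A_{j-1}\mid\mathcal F_{\tau_q}]\ge\vartheta_j/\vartheta_{j-1}=1-\tfrac1{4\beta}.$$

Hence $\mathbb E[y(A_j\setminus A_{j-1})]\le\frac1{4\beta}\mathbb E[y(A_j)]$. Applying both inequalities of Lemma 2.1, with $A_{j-1}$ as the comparison set, gives

$$\mathbb E[\mathrm{cost}(A_j)]\le2\beta\cdot\mathbb E[\mathrm{OPT}(A_{j-1})]+\tfrac12\mathbb E[\mathrm{cost}(A_j)].$$

Since $\mathrm{OPT}(A_j)\le\mathrm{cost}(A_j)$, Equation (2) follows. □

**Routing.** A *router* sends each request, on arrival, to an instance that can cover it. Let $R_i$ be the set of requests it sends to $P_i$.

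**Lemma 2.4.** *Suppose each $P_i$ is $(\theta_i,G_i)$-bounded and $\sum_i\theta_i\le1$. For any weights $\alpha_i\ge0$, some randomized router satisfies, for every input and every partition of it,*

$$\sum_i\alpha_i\,\mathbb E[\mathrm{OPT}_i(R_i)]\le\sum_i\alpha_iG_i\,\mathrm{OPT}_i(Q_i).$$

*Proof.* There are finitely many deterministic routers, inputs, and partitions. We only need to consider partitions with every $\mathrm{OPT}_i(Q_i)$ finite. By the minimax theorem, it suffices to fix a distribution over inputs with partitions and find a router that satisfies the inequality in expectation.

Let $\mathcal F_t$ be generated by the first $t$ requests. For the $t$-th request $q$, the probabilities $\Pr[q\in Q_i\mid\mathcal F_t]$ sum to 1. Send $q$ to an instance $i$ for which this probability is at least $\theta_i$. Definition 2.2, applied to the random set $Q_i$, gives $\mathbb E[\mathrm{OPT}_i(R_i)]\le G_i\,\mathbb E[\mathrm{OPT}_i(Q_i)]$. □

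*Proof of Theorem 1.1.* Take $G_i$ from Theorem 2.3 and $\alpha_i=\beta_iG_i$, and run Algorithm 1. The probabilities $\pi_i(q)$ sum to 1 and depend only on the input so far, so the algorithm is well defined and online.

Fix the input, and let $A_i$ be the set of requests that Algorithm 1 passes to $P_i$. Every $q\in A_i$ has $\Pr[q\in R_i]\ge\theta_i$. Definition 2.2 with the trivial filtration gives $\mathrm{OPT}_i(A_i)\le G_i\,\mathbb E[\mathrm{OPT}_i(R_i)]$. Therefore

$$\mathrm{ALG}(Q)\le\sum_i\beta_iG_i\,\mathbb E[\mathrm{OPT}_i(R_i)]\le\sum_i\beta_iG_i^2\,\mathrm{OPT}_i(Q_i).\qquad\square$$

*Proof of the upper bound in Theorem 1.3.* Let $P_1$ be the restriction to $S$, and let $P_2$ be the whole instance. Since the sets of $S$ are disjoint, $P_1$ has a 1-competitive algorithm.

Moreover, $P_1$ is $(1/\lambda,\lambda)$-bounded. Indeed, for $s\in S$, the martingale $\Pr[R\cap s\ne\emptyset\mid\mathcal F_t]$ dominates $p_t(q)$ for all $q\in s$. By Doob's inequality, it reaches $1/\lambda$ with probability at most $\lambda\Pr[R\cap s\neq\emptyset]$.

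By Theorem 2.3, $P_2$ is $\big(1-1/\lambda,(4\beta)^{\lceil8\beta/\lambda\rceil}\big)$-bounded. Apply Lemma 2.4 with weights $1$ and $\beta$, run the two algorithms on the routed requests, and output the expected solution. Given an integral solution OPT, let $Q_1$ be the requests covered by its predicted sets, and let $Q_2$ be the rest. The cost is at most

$$\lambda\cdot\mathrm{OPT}|_S+\beta(4\beta)^{\lceil8\beta/\lambda\rceil}\cdot\mathrm{OPT}|_{\overline S}.\qquad\square$$

## 3 The Random Walk Instance

All our lower bounds use one instance $P(\gamma,L,W)$. Its parameters are integers with $L\ge1$ and $2\le\gamma\le W$, where $W$ exceeds a large absolute constant. Set

$$h=2(LW)^2,\qquad K=2\gamma^L,\qquad T=K^h.$$

**Theorem 3.1.** *The instance $P(\gamma,L,W)$ has a fractional algorithm with ratio $O(W+\gamma\log^4h)$. It also has an integral algorithm with ratio $O(W+L\gamma\log\gamma\,\log^3h)$.*

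### 3.1 The Construction

**Blocks.** Take a complete binary tree whose nodes have depths $1,\dots,T$. For $1\le j\le h$, a *block of level $j$* is a downward path whose depths form an interval $(iK^j,(i+1)K^j]$ for an integer $i$. If a level-$j$ block $B$ contains a node $v$, there is a unique chain of blocks

$$v\in B_1\subset B_2\subset\dots\subset B_j=B$$

in which $B_i$ has level $i$. We call it the *chain from $v$ to $B$*.

**Elements.** An element *at node $v$* is a pair $q=(v,\xi)$, where $\xi$ assigns a sign $\pm1$ to every block containing $v$. The elements at $v$ have equal weights $w_q$ that sum to 1. Under these weights the signs are independent and uniform. Since at least $h$ blocks contain $v$, we have $w_q\le2^{-h}$.

The *walk of $q$ along $B$* is $Z_0=0$, $Z_i=Z_{i-1}+\xi(B_i)$, where $B_1,\dots,B_j$ is the chain from $v$ to $B$. A walk is *valid* if it never exceeds $L$ and never lies $2W$ or more below an earlier value.

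**Sets.** Each element $q$ has a *singleton* set of cost $w_q$. For each block $B$ of level $j$ and each integer threshold $1\le a\le\min(j,L)$, there is also a *block set*

$$s(B,a)=\{q\text{ at a node of }B:\text{ the walk of }q\text{ along }B\text{ is valid and }Z_j\ge a\}$$

of cost $K^j\gamma^{-a}$. We write $c(\cdot)$ for cost. Every block set $s=s(B,a)$ satisfies

$$c(s)\ge2\qquad\text{and}\qquad w(s)\le|B|\le\gamma^Lc(s).\tag{3}$$

### 3.2 The Algorithm

Define

$$r=\lceil\log_2h\rceil,\qquad\varepsilon=\frac1{4(2W+r+1)},\qquad\eta=\frac{\varepsilon}{2h},\qquad\delta=2^{-h}.$$

**Bias.** The algorithm gives each request a charge $y_q\in[0,w_q]$. Let $Y_v$ be the total charge so far of the requests at $v$. For a block $B$ with chain $B_1,\dots,B_j$ from $v$, define

$$\mathrm{bias}_v(B)=\max_{\psi}\sum_{q=(v,\xi)}y_q\,\psi\big(\xi(B_1),\dots,\xi(B_{j-1})\big)\,\xi(B).$$

The sum is over the requests at $v$ so far, and $\psi$ ranges over all functions into $[-1,1]$.

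**Algorithm description.** Each node keeps a list of blocks, and a request may use only sets whose block is on the list of its node. The algorithm has a parameter $\kappa\ge1$. It also uses a number $M=h^{O(1)}$, supplied by Lemma A.1, that bounds how many sets a request may use.

**Algorithm 2: Covering with biased blocks**

Initially, all lists are empty and $x_s=0$ for every block set $s$. Upon a request $q$ at node $v$:

1. Let $U_q$ be the family of block sets that contain $q$ and whose block is on the list of $v$.
2. Starting from $y_q=0$, raise $y_q$ continuously while $y_q<w_q$ and $\sum_{s\in U_q}x_s<1$. At the same time, for each $s\in U_q$, raise $x_s$ at rate
$$\frac{dx_s}{dy_q}=\frac{x_s+1/M}{\kappa\,c(s)}.$$
3. If $\sum_{s\in U_q}x_s<1$, buy the singleton of $q$.
4. For every block $B\ni v$ with $\mathrm{bias}_v(B)>\eta Y_v+\delta$, add the whole chain from $v$ to $B$ to the list of $v$.

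The charges need not form an approximately feasible dual solution. The following lemma takes the place of dual feasibility.

**Lemma 3.2.** *For every input $Q$ and every family $X$ of block sets, Algorithm 2 satisfies*

$$y(Q)\le\frac2\varepsilon\cdot y\Big(Q\setminus\bigcup X\Big)+O(\kappa\gamma\log^3h)\cdot c(X).$$

Appendix A proves Lemma 3.2, and Appendix B derives Theorem 3.1 from it.

## 4 Lower Bounds

A *copy* of $P(\gamma,L,W)$ is obtained by permuting the elements at each node. Copies are isomorphic to the original, so Theorem 3.1 applies to them.

Every hard input below follows a uniformly random root-to-leaf path $v_1,\dots,v_T$. In phase $t$, it requests a set of elements at $v_t$ that depends only on $v_t$.

**Lemma 4.1.** *On such an input, every online algorithm for any union of copies has expected cost at least the expected total weight of the requests.*

*Proof.* Credit a purchase made in phase $t$ with the amount bought, multiplied by the weight of the set's elements at $v_t,v_{t+1},\dots,v_T$. By feasibility, the total credit is at least the total weight of the requests.

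A singleton earns at most its cost. Given the history up to phase $t$, a fixed block contains $v_{t+i}$ with probability at most $2^{-i}$. So one unit of a block set earns expected credit at most 2, which is at most its cost by Equation (3). □

*Proof of Theorem 1.2.* Let $b=\lfloor\log_2k\rfloor$ and $L=bW$. We define a copy $P^\sigma$ for each $\sigma\in\{\pm1\}^b$, and repeat copies if $k>2^b$.

Divide any walk into *stages*, where a stage ends when the walk has moved by $+W$ or $-W$ since that stage began. Consider an element $(v,\xi)$ and a block $B\ni v$. Let $\ell$ be the index of the stage containing the last step of its walk along $B$, and set

$$\xi^\sigma(B)=\sigma_{\min(\ell,b)}\,\xi(B).$$

The index $\ell$ depends only on signs of lower levels. So $\xi$ can be recovered from $\xi^\sigma$ level by level, and $\xi\mapsto\xi^\sigma$ is a permutation. The copy $P^\sigma$ has the block sets

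$$s^\sigma(B,a)=\{(v,\xi):(v,\xi^\sigma)\in s(B,a)\}.$$

Request all elements at each node of the random path. By Lemma 4.1, every algorithm pays at least $T$ in expectation.

Offline, buy $s^\sigma(B,L)$ for every $\sigma$ and every block $B$ of level at least $L$ on the path. This costs at most $2^bhT\gamma^{-L}$. Suppose the walk of a request along the path completes its $b$-th stage at step $i\le h$, and its stages have displacements $\sigma_1W,\dots,\sigma_bW$. The walk defined by $\xi^\sigma$ then gains exactly $W$ in each stage. Until a stage ends, that walk stays strictly within $W$ of the stage's starting value. It is therefore valid through step $i$, where it equals $L$, so the request is covered.

From any state, the expected time to finish the first $b$ stages is at most $bW^2=LW$. Apply Markov's inequality to $LW$ consecutive periods of $2LW$ steps. This shows that the uncovered requests at each node have weight at most $2^{-LW}\le\gamma^{-L}$. After buying their singletons, the total cost is at most $(2^bh+1)T\gamma^{-L}$. The ratio of the union is thus at least

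$$\frac{\gamma^{bW}}{2^bh+1},\qquad\text{where }h=2b^2W^4.\tag{4}$$

For (a), take $W=\lfloor\beta/C\rfloor$ and $\gamma=\lceil\sqrt W\rceil$, with $C$ a large constant. The bound on $k$ gives $\log h=O(\beta^{1/8})$. By Theorem 3.1, each copy has fractional ratio $O(W+\sqrt{W\beta})$, which is at most $\beta$ for large $C$. The bound (4) is $W^{\Omega(bW)}=k^{\Omega(\beta\log\beta)}$.

For (b), take $b=1$, $\gamma=2$, and $W=\lfloor\beta/(C\log^3\beta)\rfloor$. Each copy has integral ratio $O(W\log^3W)\le\beta$. The bound (4) is $2^{\Omega(W)}$. □

*Proof of the lower bound in Theorem 1.3.* Take $W=\lfloor\beta/C\rfloor$, $\gamma=\lceil\sqrt W\rceil$, and $L=\lfloor W/(4\lambda)\rfloor$. Since $\beta/\lambda$ is large, we may assume $L\ge20$. By Theorem 3.1, $P(\gamma,L,W)$ has fractional ratio at most $\beta$. Let $S$ consist of the singletons, and request all elements along the random path.

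A random walk from 0 hits $-W$ before $L$ with probability $L/(L+W)\le1/(4\lambda)$. It takes more than $h$ steps to hit either value with probability at most $LW/h\le1/(4\lambda)$. In all other cases it reaches $L$ within $h$ steps while still valid.

Let OPT buy the sets $s(B,L)$ along the path, and singletons for the remaining requests. Then $\mathrm{OPT}|_S\le T/(2\lambda)$ and $\mathrm{OPT}|_{\overline S}\le hT\gamma^{-L}$. By Lemma 4.1, a guarantee with coefficients $\lambda$ and $g$ implies $T\le T/2+g\,hT\gamma^{-L}$. Hence

$$g\ge\frac{\gamma^L}{2h}\ge W^{L/2-5}\ge W^{L/4}=\beta^{\Omega(\beta/\lambda)}.\qquad\square$$

**Corollary 4.2.** *There is a class of fractional set cover instances with no discrete-smooth algorithm. Here the size of an instance is its number of sets, and $f(n)\ge1$ is the optimal ratio on members of the class of size at most $n$.*

*Proof.* Take the instances just constructed, with parameters $\beta_i$ and $\lambda_i=\beta_i^{2/3}$. Let $\beta_i$ grow quickly enough that $\beta_{i-1}\le\sqrt{\beta_i}$ and the sizes $n_i$ increase. In the $i$-th instance, $s_\Delta<n_i$. So $f(s_\Delta)\le\sqrt{\beta_i}$ and $f(n_i)\le\beta_i$. For large $i$, Equation (1) would give first coefficient at most $\lambda_i$ and second coefficient $O(\beta_i)$. This contradicts Theorem 1.3. □

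*Proof of Theorem 1.4.* Use $P(\gamma,L,W)$ with the parameters of Theorem 1.2(a) and $b=\lfloor2^{\beta^{1/8}}\rfloor$. Let $X$ consist of the sets $s(B,L)$ along the random path, and let $\theta=2^{-b-2}$.

An element on the path is covered by $X$ if the first $b$ stages of its walk all end upward and finish within $h$ steps. So at each node of the path, $X$ covers weight at least $2^{-b}-2^{-LW}\ge2\theta$.

Call an element at $v$ *good* if $X$ covers it with probability at least $\theta$, given that the path passes through $v$. By averaging, the good elements at each node have weight at least $\theta$. Request exactly the good elements along the path, and let $Q'$ be the requests covered by $X$.

By Lemma 4.1, the expected total charge of any algorithm is at least $\theta T$. Given $v_t$, the charges assigned in phase $t$ are independent of the rest of the path. So the expected charge of $Q'$ is at least $\theta^2T$. Since $\mathrm{OPT}(Q')\le hT\gamma^{-L}$, we obtain $\beta'\ge\theta^2\gamma^{bW}/h\ge2^b$. □

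## 5 Discussion

For online set cover, competitiveness alone is enough to merge algorithms with a loss independent of the instance size, and that loss is exponential in the worst case. The constant-factor merging theorem of [4] therefore cannot be extended to all competitive algorithms.

Three questions remain open.

- Lemma 2.1 uses the fact that a single set can serve a request. We do not know whether Theorem 1.1 extends to problems in which a request needs several items, such as facility location or network design.
- We do not know whether it extends to integral algorithms that are randomized and competitive only against an oblivious adversary.
- The algorithm for our hard instances relies on their cheap singletons. The price of merging may be much lower for instances that stay competitive under every deletion of sets and every change of costs.

## A Analysis of Algorithm 2

We first show that the lists are short. We then modify the family $X$ so that each node sees it along a single path. Finally, we show that a request is likely to be missed by $X$ unless it could use a set from a cheap family of proxies.

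### A.1 Bounding the Lists

**Lemma A.1.** *There is $M=h^{O(1)}$ such that $|U_q|\le M$ for every request, whatever charges $y_q\in[0,w_q]$ are assigned.*

*Proof.* Fix a node $v$. Say that a block *triggers* when it meets the condition of Step 4. Since the bias is at most $Y_v$, this requires $\delta<Y_v\le1$. Divide the times at which $Y_v>\delta$ into $O(h/\eta)$ epochs, in each of which $Y_v$ grows by a factor of at most $1+\eta/4$.

Suppose $N$ distinct blocks trigger in one epoch, and let $Y$ be the value of $Y_v$ at the end of that epoch. For each such block $B$, let $\varphi_B(q)=\psi(\xi(B_1),\dots,\xi(B_{j-1}))\,\xi(B)$, where $\psi$ witnesses a trigger of $B$. If $Y_v=Y'$ at that trigger, then at the end of the epoch

$$\sum_qy_q\varphi_B(q)\ge\eta Y'-(Y-Y')\ge\tfrac34\eta Y'\ge\tfrac12\eta Y.$$

Reveal the signs of a $w$-random element at $v$ one at a time, in order of increasing level. The functions $\varphi_B$ are then martingale differences bounded by 1. Hence, for every $t>0$,

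$$\sum_qw_q\exp\Big(t\sum_B\varphi_B(q)\Big)\le e^{Nt^2/2}.$$

The probability distribution $y_q/Y$ is pointwise at most $2^hw_q$. So Jensen's inequality gives $e^{tN\eta/2}\le2^he^{Nt^2/2}$. Taking $t=\eta/2$ yields $N\le8h/\eta^2$.

Each triggering block adds at most $h$ blocks to the list, and each block has at most $L$ sets. Thus $|U_q|=O(Lh^3/\eta^3)=h^{O(1)}$. □

**Observation A.2.** *We have $\kappa\,c(x)\le2y(Q)$, and the singletons bought in Step 3 cost at most $y(Q)$. Moreover, every block set $s$ satisfies*

$$\sum_{q:\,s\in U_q}y_q\le\kappa\,c(s)\ln(1+M).$$

*Proof.* In Step 2, $\kappa\,c(x)$ grows at rate $\sum_{s\in U_q}(x_s+1/M)\le2$. A singleton is bought only when $y_q=w_q$. Finally, if $\Lambda$ denotes the displayed sum, then $x_s=(e^{\Lambda/(\kappa c(s))}-1)/M$, and $x_s$ never exceeds 1. □

### A.2 Reducing to a Single Path

**Lemma A.3.** *For every family $X$ of block sets, there exist a family $X'$ of block sets, a set $V_0$ of nodes, and a root-to-leaf path $\Pi(v)$ through each node $v$, such that:*

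1. *$c(X')+|V_0|\le(\gamma+2)\,c(X)$.*
2. *If $v\notin V_0$, then every element at $v$ covered by $X$ is covered by a set of $X'$ whose block lies in $\Pi(v)$.*

*Proof.* Order $X$ by decreasing level, then by increasing threshold, and then arbitrarily. A set *uses* a tree edge if its block contains both endpoints.

At each internal node, consider the first set that uses one of its two child edges, and call that edge *primary*. If there is no such set, choose either edge. Let $\Pi(v)$ run from the root to $v$ and then follow primary edges.

For each non-primary edge $e$ used by some set, let $s_e$ be the first set that uses it. We claim that the sets $s_e$ are distinct. Suppose $s=s_e=s_{e'}$, with $e$ above $e'$. The primary sibling of $e'$ is used by an earlier set $s'$, whose level is at least that of $s$. Their blocks share the upper endpoint of $e'$, so the depth interval of $s'$ contains that of $s$. Hence $s'$ also uses $e$, contradicting $s=s_e$.

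**Construction.** Start with $X'=X$ and $V_0=\emptyset$. For each such edge $e$, let $u$ be its upper endpoint and write $s_e=s(B,a)$, where $B$ has level $j$.

- If $a=1$, add all nodes of $B$ to $V_0$. There are $\gamma\,c(s_e)$ of them.
- If $a\ge2$, then $j\ge2$. Add to $X'$ the sets $s(B',a-1)$ for all level-$(j-1)$ blocks $B'\subset B$, at total cost $\gamma\,c(s_e)$. Also add to $V_0$ the nodes of the one such block $B'$ that contains $u$. There are $K^{j-1}\le c(s_e)$ of them.

Since the sets $s_e$ are distinct, Item 1 follows.

**Coverage.** Let $v\notin V_0$, and let $q$ be an element at $v$ in $s(\tilde B,\tilde a)\in X$. If $\tilde B\subseteq\Pi(v)$, we are done. Otherwise $\tilde B$ leaves $\Pi(v)$ along a non-primary edge $e$, whose upper endpoint $u$ is $v$ or a descendant of $v$.

Write $s_e=s(B,a)$, where $B$ has level $j$. The level of $\tilde B$ is at most $j$, so $v\in B$. Since $v\notin V_0$, we have $a\ge2$, and $u$ and $v$ lie in different level-$(j-1)$ blocks of $B$. Both nodes lie in $\tilde B$, so $\tilde B$ has level exactly $j$. By the ordering, $a\le\tilde a$.

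Let $B'\subset B$ be the level-$(j-1)$ block containing $v$. It consists of ancestors of $u$, so it lies in both $\tilde B$ and $\Pi(v)$. The walk of $q$ along $B'$ is its walk along $\tilde B$ without the last step. This walk is valid and ends at a value of at least $\tilde a-1\ge a-1$. Thus $q\in s(B',a-1)\in X'$. □

### A.3 Proxies

Fix $X$, and take $X'$, $V_0$, and $\Pi$ from Lemma A.3. Let $D=4r(2r+1)$.

Consider a set $s(B,a)\in X'$ of level $j$ and a block $B'\subseteq B$ of level $i$. The *proxy* of this set on $B'$ is $s(B',a)$ if $j-i\le D$, and $s(B',a+r)$ otherwise. We omit the proxy if its threshold exceeds $\min(i,L)$. Every set of $X'$ is its own proxy. The total cost of all proxies is at most

$$(D+1+h\gamma^{-r})\,c(X')\le(D+2)\,c(X').\tag{5}$$

Fix $v\notin V_0$, and let $B_1,\dots,B_h$ be the chain from $v$ to $\Pi(v)$. An element at $v$ *escapes* if it lies in no set of $X'$ on one of these blocks. By Lemma A.3, an escaping element is not covered by $X$.

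For $q=(v,\xi)$ and $0\le J\le h$, let $F_J(q)$ be the probability that a $w$-random element at $v$ escapes, given that it agrees with $\xi$ on $B_1,\dots,B_J$. In particular, $F_h(q)$ is the indicator that $q$ escapes.

**Lemma A.4.** *If $q$ lies in no proxy on $B_1,\dots,B_J$, then $F_J(q)\ge\varepsilon$.*

*Proof.* By assumption, $q$ lies in no set of $X'$ on $B_1,\dots,B_J$. If its walk is invalid by step $J$, then $F_J(q)=1$. Otherwise let $z=Z_J$. Every set $s(B_i,a)\in X'$ with $i>J$ satisfies

$$z<a\ \text{ if }i\le J+D,\qquad\text{and}\qquad z<a+r\ \text{ in all cases}.\tag{6}$$

For $J=0$, this holds because $z=0<a$. For $J\ge1$, a violation would place $q$ in that set's proxy on $B_J$. This proxy would not have been omitted, since its threshold would be at most $z\le\min(J,L)$.

Continue the walk with independent uniform signs, past step $h$ if necessary. Consider the following two successive events.

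1. *The walk reaches $z-2r$ before $z+1$, and does so within $D$ steps.* Without the time limit, this has probability $1/(2r+1)$. The expected time to reach one of the two values is $2r$. So the event has probability at least
$$\frac1{2r+1}-\frac{2r}D\ge\frac1{4(r+1)}.$$
2. *It then reaches $z-2r-2W$ before $z-r+1$.* This has probability $(r+1)/(2W+r+1)$.

Both events occur with probability at least $\varepsilon$. When they do, the walk stays at most $z$ during the first part, which ends by step $J+D$. It stays at most $z-r$ during the second part, and it is invalid afterwards. By Equation (6), the element escapes. □

### A.4 Proof of Lemma 3.2

Keep $v\notin V_0$ and its chain fixed, and let $Y_v$ denote its final total charge. For a request $q$ at $v$, let $J(q)$ be the number of blocks of the chain that were on the list of $v$ when $q$ arrived. Step 4 adds whole chains, so these blocks are $B_1,\dots,B_{J(q)}$.

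Let $H_v$ be the total charge of the requests $q$ at $v$ for which $U_q$ contains a proxy. Lemma A.4 applies with $J=J(q)$ to every other request at $v$. Summing over the requests at $v$ gives

$$\sum_qy_qF_{J(q)}(q)\ge\varepsilon(Y_v-H_v).\tag{7}$$

For each $i$, the difference $F_i-F_{i-1}$ has the form $\psi(\xi(B_1),\dots,\xi(B_{i-1}))\,\xi(B_i)$ with $|\psi|\le1$. The requests with $J(q)<i$ form an initial segment of the requests at $v$. Just before the last of them arrived, $B_i$ was not on the list, so its bias was at most $\eta Y_v+\delta$. That last request has charge at most $\delta$. Therefore

$$\Big|\sum_{q:\,J(q)<i}y_q\big(F_i(q)-F_{i-1}(q)\big)\Big|\le\eta Y_v+2\delta.$$

Sum this over $i=1,\dots,h$ and combine it with Equation (7). Since $h\eta=\varepsilon/2$, we get

$$\sum_qy_qF_h(q)\ge\varepsilon(Y_v-H_v)-\frac\varepsilon2Y_v-2h\delta.$$

The left side is at most $E_v$, the total charge of the requests at $v$ that $X$ does not cover. Rearranging gives

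$$Y_v\le\frac2\varepsilon E_v+2H_v+\frac{4h\delta}\varepsilon\le\frac2\varepsilon E_v+2H_v+\gamma^{-L}.\tag{8}$$

The last step holds for large $W$, because $\delta=2^{-h}$, $1/\varepsilon=O(h)$, and $\gamma^L\le2^{LW}=2^{\sqrt{h/2}}$.

We now sum over all nodes, in three groups.

- If $v$ lies in no block of $X$, then none of its requests is covered by $X$.
- If $v\in V_0$, then $Y_v\le1$.
- Equation (8) applies to the remaining nodes. By Equation (3), there are at most $\gamma^Lc(X)$ of them.

By Observation A.2 and Equation (5), $\sum_vH_v\le\kappa\ln(1+M)(D+2)\,c(X')$. Hence

$$y(Q)\le\frac2\varepsilon\,y\Big(Q\setminus\bigcup X\Big)+|V_0|+2\kappa\ln(1+M)(D+2)\,c(X')+c(X).$$

The lemma follows from Lemma A.3, $\ln(1+M)=O(\log h)$, and $D=O(\log^2h)$. □

## B Proof of Theorem 3.1

**The fractional algorithm.** Run Algorithm 2 with $\kappa=1$. By Observation A.2, its cost is at most $3y(Q)$.

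Let $x^*$ be an optimal fractional solution. Form $X$ by including each block set $s$ independently with probability $\min\{1,2\ln(4/\varepsilon)\,x^*_s\}$. The requests whose singleton has value at least $1/2$ in $x^*$ have total charge at most $2c(x^*)$. Every other request is missed by $X$ with probability at most $\varepsilon/4$. Taking expectations in Lemma 3.2 gives

$$y(Q)\le\frac2\varepsilon\Big(2c(x^*)+\frac\varepsilon4\,y(Q)\Big)+O(\gamma\log^4h)\,c(x^*).$$

Since $1/\varepsilon=O(W+\log h)$, we conclude that $y(Q)=O(W+\gamma\log^4h)\,c(x^*)$.

**The integral algorithm.** Simulate Algorithm 2 with $\kappa=\ln(1+\gamma^L)$, and maintain a family $A$ of purchased block sets. For every element $q$ of the universe, let

$$\rho_q=\mathbf 1\Big[q\notin\bigcup A\Big]\cdot\exp\Big(\kappa\sum_{s\ni q}x_s\Big),$$

where the sum is over block sets. Once $q$ has been requested and served, freeze $\rho_q$ at its current value. Define the potential

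$$\Psi=2c(A)-2\kappa\,c(x)+\gamma^{-L}\sum_qw_q(\rho_q-1),$$

which is initially 0.

When a request arrives, apply the resulting increases of $x$ one set at a time. Suppose $x_s$ increases by $d$. Adding $s$ to $A$ with probability $1-e^{-\kappa d}\le\kappa d$ would preserve the expectation of every $\rho_q$. It would raise the expectation of $c(A)$ by at most $\kappa d\,c(s)$. So one of the two options, adding $s$ or not, does not increase $\Psi$, and we take that option. If the request is still uncovered after all the increases, buy its singleton.

The singletons that the simulation also buys cost at most $y(Q)$. Let $\Gamma$ be the cost of the other singletons bought. Each of those requests was fully covered by $x$, so its frozen value is $\rho_q\ge e^\kappa=1+\gamma^L$. Together they contribute at least $\Gamma$ to $\Psi$.

A term $\rho_q-1$ is negative only if $q\in\bigcup A$. By Equation (3), such terms contribute at least $-c(A)$ in total. Therefore

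$$0\ge\Psi\ge c(A)+\Gamma-2\kappa\,c(x).$$

By Observation A.2, $c(A)+\Gamma\le4y(Q)$. So the algorithm pays at most $5y(Q)$.

Finally, let $X$ consist of the block sets of an optimal integral solution. That solution buys the singleton of every request missed by $X$, so $y(Q\setminus\bigcup X)\le\mathrm{OPT}(Q)$. Since $\kappa=O(L\log\gamma)$, Lemma 3.2 gives

$$y(Q)=O(W+L\gamma\log\gamma\,\log^3h)\cdot\mathrm{OPT}(Q).\qquad\square$$
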